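# Targeted Advertising in Elections with Overlapping Audiences

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much privacy does targeted advertising need in order to swing an election? I keep the voter preferences and verifiable messages of Titova's (2025) spatial model, but let each voter see an arbitrary nonempty set of media outlets. Under any monotone voting rule, a challenger without commitment power wins with positive probability in some equilibrium if and only if some decisive coalition contains neither a status quo voter nor a left and a right voter who see exactly the same outlets. Titova's characterizations for public and private advertising are the two extreme cases. I also characterize the implementable sets of winning policies, and find the largest one when no voter's outlets are contained in another's. With quadratic preferences, a uniform prior, and a unique minimal decisive coalition, one index of the media landscape determines the challenger's best odds up to absolute constant factors.

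**Keywords:** verifiable information, targeted advertising, information spillovers, elections

**JEL classification:** D72, D82, D83

## 1. Introduction

Campaigns buy access to outlets, and the audiences of those outlets overlap. A radio spot written for rural conservatives also reaches some urban liberals. One voter watches only the evening news, while her neighbor watches the same program and reads three newspapers. Political advertising is therefore rarely fully public or fully private.

Titova (2025) studies these two extremes. In her model, a privately informed challenger makes true but possibly vague statements about his policy outcome. Voters then choose between him and a status quo. Her main theorems show that public advertising can win exactly when some decisive coalition lies on one side of the status quo. Private advertising can win exactly when some decisive coalition contains no voter whose bliss point is the status quo. She gives sufficient conditions for a set of policy outcomes to be the winning set of an equilibrium. She identifies the absence of spillovers as a key assumption, and leaves open the largest winning interval in a general polarized election.

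This paper removes that assumption and solves that problem. Each voter has a *diet*, the set of outlets that she sees. The challenger places one verifiable message in each outlet and has no commitment power.

The main result, Theorem 1, covers all diets and all monotone voting rules. An election is winnable if and only if some decisive coalition contains no status quo voter and no left and right voters with identical diets. Under simple majority, let $\ell_C$ and $r_C$ be the shares of the electorate that are left and right voters with diet $C$, and let $s$ be the share of status quo voters. The election is then winnable exactly when

$$\sum_C|\ell_C-r_C|>s.$$

Theorem 2 replaces the sufficient conditions for implementability with a necessary and sufficient one. Proposition 1 makes it explicit when no diet is contained in another, a case that includes private advertising. The best winning set is then a unique interval. It can be the entire policy space even when public advertising never wins.

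Nested diets can lower the challenger's odds. Take Titova's leading example, with quadratic preferences and a uniform prior, in which he needs the votes of groups at $-0.2$ and $0.4$. His best odds are 30% with private ads and zero with public ads. Proposition 2 shows that they remain 30% if the left group alone sees both ads. They fall to about 18.5% if the right group alone sees both.

Theorem 3 measures this effect for quadratic preferences and priors with a density bounded above and away from zero. What matters are chains of increasingly informed voters who alternate between left and right. Suppose, for instance, that the prior is uniform and the challenger needs every member of such a chain of $h$ voters at $\pm v$. His best odds then lie between $3v/(h+9/2)$ and $3v/(h-2/3)$.

The closest work on overlapping audiences assumes commitment. Galperti and Perego (2025) derive a revelation principle under spillovers. They and Babichenko, Talgam-Cohen, Xu and Zabarnyi (2022) show that the sender is constrained only by which receivers see everything that others see. I borrow their use of secret sharing in Theorem 2, whose obedience condition is of their type. Kerman and Tenev (2024) study spillovers among homogeneous receivers, and Haghtalab, Qiao and Yang (2024) study robustness to leaks, also with commitment.

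Without commitment, Titova and Zhang (2025) characterize deterministic equilibrium outcomes for one receiver. Titova (2021) characterizes equilibria with privately addressed receivers and shows that the sender attains his commitment payoff. I follow these papers in using skeptical beliefs, and the former in using purification. With overlapping audiences, however, the challenger can disclose his policy in some outlets while leaving other voters unaware of the deviation. This can make commitment strictly valuable (Section 5), so equilibrium odds cannot be read off from the commitment problem. Proposition 1 applies standard duality to a problem whose finite-state versions appear in Arieli and Babichenko (2019) and Castiglioni, Celli and Gatti (2020). The upper bound in Theorem 3 is in the spirit of martingale upcrossing inequalities (Dubins, 1962).

## 2. Model

The space of policy outcomes is $X=[-1,1]$, and the status quo is $0$. There is a finite set $N$ of voter groups, each treated as one voter, and a finite set $K$ of outlets. Voter $i$ has a bliss point $v_i\in X$ and a nonempty diet $K_i\subseteq K$. She is a *left*, *status quo*, or *right* voter according to the sign of $v_i$. All of this is common knowledge. The timing is as follows.

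1. The challenger observes his policy outcome $x$. Its prior $\mu_0$ is atomless and has full support.
2. In each outlet $k$ he places a message $m_k$, which is a Borel subset of $X$ containing $x$.
3. Voter $i$ observes $(m_k)_{k\in K_i}$ and approves or rejects.
4. The challenger wins, and receives $1$, if the set of approving voters belongs to the family $\mathcal D$ of *decisive coalitions*. Otherwise he receives $0$. The family $\mathcal D$ is closed under supersets, contains $N$, and does not contain $\varnothing$.

Public advertising is the case of a single outlet. Private advertising is the case in which each voter sees one outlet of her own.

Voters are expressive. Voter $i$'s net payoff from approval is a continuous function $\alpha_i$ with $\alpha_i(0)=0$. Her *approval set* is $A_i=\{x:\alpha_i(x)\ge0\}$. Let $F(x)=\{i:x\in A_i\}$ be the set of voters who approve $x$ under complete information.

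**Assumption 1.** *Each $\alpha_i$ strictly increases up to $v_i$ and strictly decreases after $v_i$.*

**Assumption 2.** *If $v_iv_j<0$, then the point mass $\delta_0$ is the only belief under which $\alpha_i$ and $\alpha_j$ both have nonnegative expectation.*

These are Titova's single-peakedness assumption and her condition (SC1). Her condition (SC2) is not needed. Both assumptions hold for *quadratic* preferences, $\alpha_i(x)=2v_ix-x^2$.

In an *equilibrium*:

- every type of the challenger chooses his messages optimally, possibly at random;
- a voter approves exactly when her expected net payoff is nonnegative;
- her beliefs are a version of the conditional distribution of $x$ given what she sees;
- every belief, on or off the path, is concentrated on the intersection of the messages she sees.

Messages and votes on the path are assumed to be measurable.

I identify sets of policy outcomes that differ by a $\mu_0$-null set. Titova's convention that status quo voters reject even under $\delta_0$ is then immaterial. A set $W$ is *implementable* if in some equilibrium the challenger wins exactly when $x\in W$. Let $P^*$ be the supremum of his ex-ante odds of winning over all equilibria. The election is *winnable* if $P^*>0$.

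I use the following form of Lyapunov's theorem, due to Dvoretzky, Wald and Wolfowitz (1951).

**Purification.** *Let $Z\subseteq X$ be Borel and let $g_1,\dots,g_n$ be $\mu_0$-integrable. Let $(q_t)$ be finitely many nonnegative Borel functions that sum to one on $Z$. Then $Z$ has a Borel partition $(Z_t)$ with $\int_{Z_t}g_l\,d\mu_0=\int_Zq_tg_l\,d\mu_0$ for all $t,l$. Moreover, as the partition varies, the arrays $(\int_{Z_t}g_l\,d\mu_0)_{t,l}$ form a compact convex set.*

## 3. Analysis

A *vote map* is a Borel function $a:X\to2^N$ listing the voters who approve at each $x$. If the challenger replaces his messages in the outlets $S\subseteq K$ by $\{x\}$, the set of approving voters becomes

$$a^S(x)=\{i\in a(x):K_i\cap S=\varnothing\}\cup\{i\in F(x):K_i\cap S\ne\varnothing\}.$$

The vote map is *incentive compatible* if such a disclosure never turns a loss into a win:

$$a(x)\notin\mathcal D\implies a^S(x)\notin\mathcal D\qquad\text{for all }S\subseteq K\text{ and almost all }x.\tag{IC}$$

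A *partitional strategy* assigns to each outlet a partition of $X$ into Borel cells, all but finitely many of which are singletons. In each outlet it sends the cell containing $x$. Voter $i$ learns the intersection $m_i(x)$ of the cells that she sees.

The vote map of such a strategy is defined as follows. If $\mu_0(m_i(x))>0$, then $i\in a(x)$ exactly when $\int_{m_i(x)}\alpha_i\,d\mu_0\ge0$. Otherwise, $i\in a(x)$ exactly when $m_i(x)\subseteq A_i$.

**Lemma 1.** *If the vote map of a partitional strategy satisfies (IC), then some pure-strategy equilibrium has these messages and votes for almost all $x$.*

**Proof.** Let $m$ be the intersection of the messages that voter $i$ sees. If each message is a cell of its outlet's partition and $\mu_0(m)>0$, give her the belief $\mu_0(\cdot\mid m)$. Otherwise give her a point mass in $m\setminus A_i$ if that set is nonempty, and a point mass in $m$ if it is empty.

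These beliefs generate the vote map $a$. They are a version of the conditional distribution, because only finitely many of the sets $m_i(x)$ are not singletons.

Suppose type $x$ changes his messages in exactly the outlets $S$. Each new message contains $x$ and differs from the cell containing $x$, so it is not a cell. A voter who sees it approves only if $m\subseteq A_i$, and hence only if $x\in A_i$. The other voters act as before. The approving voters therefore form a subset of $a^S(x)$, and sending $\{x\}$ in $S$ attains $a^S(x)$.

By (IC), only a null Borel set of types can gain. Fix an order on the subsets of $K$, and let each such type send $\{x\}$ in the first $S$ that wins. Now every type is optimizing, and a change on a null set preserves Bayes' rule. ∎

### Winnable Elections

**Definition 1.** A coalition is *separated* if it contains no status quo voter and no pair $i,j$ with $v_i<0<v_j$ and $K_i=K_j$.

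**Theorem 1.** *Under Assumptions 1 and 2, an election is winnable if and only if some decisive coalition is separated. If none is, the challenger's odds are zero even with commitment power.*

**Proof.**

*Necessity.* Fix any strategy, whether or not it is part of an equilibrium. The expected posterior probability of $\{0\}$ is $\mu_0(\{0\})=0$. So, almost surely, no voter holds the belief $\delta_0$, and status quo voters reject. Voters with the same diet almost surely hold the same belief. By Assumption 2, they do not both approve if one is left and the other is right. Thus the approving coalition is almost surely separated.

*A strategy that sometimes wins.* For sufficiency, let $D\in\mathcal D$ be separated, and let $\mathcal C=\{K_i:i\in D\}$. The members of $D$ with a given diet $C\in\mathcal C$ lie on one side of $0$. By Assumption 1, there are $\gamma>0$ and nondegenerate intervals $P_C$ such that $\alpha_i\ge\gamma$ on $P_{K_i}$ for every $i\in D$.

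Since $\mu_0$ is atomless with full support, for all small $\varepsilon>0$ we can choose pairwise disjoint Borel sets $Z_C\subseteq P_C$, for $C\in\mathcal C$, and $Z_*\subseteq X$ with

$$\mu_0(Z_C)=\varepsilon^{|C|},\qquad \mu_0(Z_*)=\varepsilon^{|K|+1}.$$

In outlet $k$, let the challenger send $M_k=Z_*\cup\bigcup_{C\ni k}Z_C$ when $x\in M_k$, and $\{x\}$ otherwise. When $x\in Z_*$, voter $i\in D$ learns that $x$ lies in

$$\bigcap_{k\in K_i}M_k=Z_*\cup\bigcup_{C\supseteq K_i}Z_C.$$

Besides $Z_{K_i}$, this union has at most $|\mathcal C|$ parts, each of measure at most $\varepsilon^{|K_i|+1}$. The integral of $\alpha_i$ over it is therefore at least

$$\varepsilon^{|K_i|}\big(\gamma-\varepsilon\,|\mathcal C|\max_x|\alpha_i(x)|\big),$$

which is positive for small $\varepsilon$. Hence the vote map $a$ of this strategy has $a(x)\supseteq D$ on $Z_*$.

*An equilibrium that sometimes wins.* The map $a$ may violate (IC). Choose $S\subseteq K$ maximal under inclusion among the sets with $\mu_0\{x:a^S(x)\in\mathcal D\}>0$. The empty set qualifies, so such an $S$ exists.

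Modify the strategy so that every type sends $\{x\}$ in the outlets $S$. The new strategy is partitional and has vote map $a^S$. A further disclosure in $S'$ yields $(a^S)^{S'}=a^{S\cup S'}$. If $S'\subseteq S$, nothing changes. Otherwise, by maximality, $a^{S\cup S'}$ loses almost everywhere. So $a^S$ satisfies (IC), and Lemma 1 gives an equilibrium with positive odds. ∎

The construction gives each voter in $D$ a favorable explanation for the vagueness that she sees. Explanations that require vagueness in additional outlets are much less likely, so she discounts them. This ranking of explanations is reminiscent of Rubinstein's (1989) electronic mail game.

With one outlet, a coalition is separated when it is entirely left or entirely right. With private outlets, it is separated when it has no status quo voter. Theorem 1 thus contains the first parts of both Theorems 1 and 2 of Titova (2025).

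**Corollary 1.** *Suppose the decisive coalitions are those with more than half of the unit mass of voters. Then the election is winnable if and only if $\sum_C|\ell_C-r_C|>s$.*

**Proof.** The largest separated coalition has mass
$$\sum_C\max\{\ell_C,r_C\}=\tfrac12(1-s)+\tfrac12\sum_C|\ell_C-r_C|.\qquad∎$$

### Implementable Sets

Let $N_i=\{j:K_j\subseteq K_i\}$ be the set of voters whose votes $i$ can infer. A vote map is *obedient* if, for every $i$ and every $T\subseteq N_i$ such that $Z=\{x:a(x)\cap N_i=T\}$ has positive measure,

$$i\in T\iff\int_Z\alpha_i\,d\mu_0\ge0.$$

**Theorem 2.** *A set $W$ is implementable if and only if $W=\{x:a(x)\in\mathcal D\}$ for some obedient vote map $a$ satisfying (IC). Every implementable set is implementable in pure strategies.*

**Proof.**

*Necessity.* Take an equilibrium. Let $q_T(x)$ be the probability that the set of approving voters is $T$, given $x$. Each message profile either wins or loses for sure, so each type wins with probability zero or one. Let $W$ be the set of winning types.

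For almost all $x$, every $T$ with $q_T(x)>0$ has two properties. First, $T\in\mathcal D$ exactly when $x\in W$. Second, if $x\notin W$, then the coalition obtained from $T$ by disclosure in any $S$ is not decisive.

Purify $(q_T)$ with respect to the functions $1$, $(\alpha_i)_i$ and $(\mathbb 1\{q_{T'}=0\})_{T'}$. Let $a=T$ on the part indexed by $T$. The last group of functions ensures that $q_{a(x)}(x)>0$ almost everywhere. Hence $a$ satisfies (IC) and has winning set $W$.

In the equilibrium, voter $i$ knows whether the approving members of $N_i$ are exactly $T$. If this event has positive probability, the integral of $\alpha_i$ over it is nonnegative when $i\in T$ and negative otherwise. Purification preserves both the probability and the integral. So $a$ is obedient.

*Sufficiency.* Let $a$ be obedient and satisfy (IC). Consider the binary arrays $\xi=(\xi_{jk})_{j\in N,\,k\in K_j}$. For $T\subseteq N$, let $\Xi_T$ consist of the arrays in which row $j$ has an odd sum exactly when $j\in T$. Each $\Xi_T$ has $Q=\prod_j2^{|K_j|-1}$ elements.

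By purification, split $\{a=T\}$ into sets $(X_\xi)_{\xi\in\Xi_T}$, each carrying the fraction $1/Q$ of its measure and of its integral of every $\alpha_i$. At $x\in X_\xi$, let outlet $k$ carry the union of all $X_{\xi'}$ such that $\xi'$ and $\xi$ agree in column $k$. This is a partitional strategy.

Voter $i$ learns the columns in $K_i$. These contain the whole of row $j$ if $j\in N_i$, and they miss an entry of every other row. Put $T_0=a(x)\cap N_i$. The number of arrays in $\Xi_T$ consistent with her observation is zero if $T\cap N_i\ne T_0$. Otherwise it is $Q_i=\prod_{j\notin N_i}2^{|K_j\setminus K_i|-1}$. Therefore

$$\int_{m_i(x)}g\,d\mu_0=\frac{Q_i}{Q}\int_{\{a\cap N_i=T_0\}}g\,d\mu_0\qquad\text{for }g\in\{1,\alpha_i\}.$$

By obedience, the vote map of this strategy equals $a$ almost everywhere. Lemma 1 completes the proof. ∎

In ordinary secret sharing the sender draws the array at random, and a sender without commitment could manipulate the draw. Here the array is a function of $x$, so any altered message is recognized as a deviation.

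## 4. Odds of Winning

This section asks how often the challenger can win. The proofs are in the appendix.

### Non-Nested Diets

Let $\mathcal D_0$ be the family of decisive coalitions with no status quo voter. Let $W_0=\{x:F(x)\in\mathcal D\}$ be the winning set under complete information. Write $\alpha_i^+$ and $\alpha_i^-$ for the positive and negative parts of $\alpha_i$.

Voter $i$ has a *budget* $\beta_i=\int\alpha_i^+d\mu_0$, and obtaining her vote at $x$ costs $\alpha_i^-(x)$. Given prices $\lambda\ge0$, indexed by the left and right voters, the cheapest decisive coalition at $x$ costs

$$c_\lambda(x)=\min_{D\in\mathcal D_0}\sum_{i\in D}\lambda_i\alpha_i^-(x).$$

**Proposition 1.** *Suppose that $K_j\not\subseteq K_i$ for all $i\neq j$, and that $\mathcal D_0\ne\varnothing$.*

1. *A Borel set $W$ is implementable if and only if $W\supseteq W_0$ and $\int_Wc_\lambda\,d\mu_0\le\lambda\cdot\beta$ for all $\lambda\ge0$.*
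2. *The challenger's best odds are*
$$P^*=\min_{\lambda\ge0}\Big\{\lambda\cdot\beta+\int(1-c_\lambda)^+d\mu_0\Big\}.$$
*For any minimizer $\lambda$, the set $\{x:c_\lambda(x)\le1\}$ is an interval, and it is the unique implementable set of measure $P^*$.*

The challenger can gain by using different coalitions at different policy outcomes. Consider six equal groups of quadratic voters at $\pm0.8$, $\pm0.9$ and $\pm1$, with simple majority and a uniform prior. Public advertising never wins. By Assumption 2, no fixed decisive coalition can approve with probability one.

Yet at each $x>0$ the right groups cost nothing, and one left group completes a majority. By purification, the three left groups can each cover a third of $(0,1]$. Group $i$ then bears the cost $(|v_i|+1/3)/6$, which is below her budget $(|v_i|-1/3)/2$. The same argument applies to $x<0$, so $P^*=1$.

### Nested Diets

I now allow arbitrary diets. When the challenger needs one fixed coalition and preferences are concave, his problem reduces to choosing intervals.

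**Proposition 2.** *Suppose that $D$ is the unique minimal decisive coalition and that $\alpha_i$ is concave for each $i\in D$. Then $P^*$ is attained and equals the maximum of $\mu_0(\bigcap_{i\in D}I_i)$ over closed intervals $I_i\subseteq X$ containing $0$ such that, for all $i,j\in D$,*

$$\int_{I_i}\alpha_i\,d\mu_0\ge0,\qquad\text{and}\qquad I_i\subseteq I_j\ \text{ whenever }K_j\subseteq K_i.$$

*Commitment power does not raise these odds.*

In the introductory example, Titova's optimal private messages are $I_L=[-0.4,0.2]$ and $I_R=[-0.4,0.8]$. They remain feasible when $K_R\subsetneq K_L$.

When $K_L\subsetneq K_R$, we need $I_R\subseteq I_L$. The left group's constraint prevents $I_L$ from extending beyond $0.2$. The best choice is then $I_R=[-w,0.2]$, where the right group's constraint gives $w^2+w=0.2$. The resulting odds are approximately $0.185$.

Each further reversal of sides shrinks the interval again. The following index adds up these losses.

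**Definition 2.** An *alternating chain* in a coalition $D$ is a sequence $i_1,\dots,i_h$ of its members, with $h\geq1$ and repetition allowed, such that $K_{i_t}\subseteq K_{i_{t+1}}$ and $v_{i_t}v_{i_{t+1}}<0$ for all $t<h$. Its *weight* is $\sum_t1/|v_{i_t}|$, where $1/0=\infty$. The *resistance* $\Omega(D)$ is the supremum of these weights.

Resistance is finite exactly when $D$ is separated. Indeed, a status quo voter has infinite weight, and opposite voters with equal diets can alternate forever. In a separated coalition, diets strictly increase along every chain.

Let $\omega(D)=\max_{i\in D}1/|v_i|$, and note that $1\le\omega(D)\le\Omega(D)$.

**Theorem 3.** *Suppose that preferences are quadratic and that $\mu_0$ has a density $f$ with $0<\underline f\le f\le\overline f<\infty$.*

1. *For all diets and voting rules,*
$$\frac{\underline f}{3}\,\max_{D\in\mathcal D}\frac1{\Omega(D)}\ \le\ P^*\ \le\ 18\,\overline f\sum_{D\text{ minimal in }\mathcal D}\frac1{\Omega(D)}.$$
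2. *If $D$ is the unique minimal decisive coalition and is separated, then*
$$\frac{6\underline f}{\Omega(D)+\frac92\omega(D)}\ \le\ P^*\ \le\ \frac{6\overline f}{\Omega(D)-\frac23\omega(D)}.$$

Part 1 is a quantitative form of Theorem 1. Under a uniform prior, part 2 gives $P^*\,\Omega(D)\to3$ as $\omega(D)/\Omega(D)\to0$. Thus the constant $6$ cannot be improved in either bound.

## 5. Discussion and Conclusion

Any difference in diets allows opposing voters to be persuaded together with positive probability. How often this can happen depends on how their diets are nested. When nested diets are combined with many minimal decisive coalitions, the bounds in Theorem 3 may be far apart. For that case I have the characterization in Theorem 2 but no explicit formula for $P^*$.

### Commitment

Commitment never changes whether an election is winnable, but it can change the odds. Take four quadratic voters with bliss points $1,\,-0.11,\,-1,\,1$ and diets

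$$K_1=\{k_1\},\qquad K_2=K_3=\{k_1,k_2\},\qquad K_4=\{k_1,k_2,k_3\}.$$

The minimal decisive coalitions are $\{1,2\}$ and $\{1,3,4\}$. Let the atomless, full-support prior converge weakly to $\frac14\delta_{-0.2}+\frac34\delta_{0.1}$.

A committed challenger can say nothing in $k_1$ and reveal $x$ in $k_3$. In $k_2$ he can send a particular signal always when $x\le0$, and with probability $1/2$ when $x>0$. Voter 1's expected net payoff tends to $0.0325$. The integral of $\alpha_3$ over the event that the signal is sent tends to $0.01125$. Both are positive, so his odds are at least $3/8-o(1)$.

Now take any obedient vote map satisfying (IC). The challenger wins only on $\{x:2\in a(x)\}$ or on $Z=\{a=\{1,3,4\}\}$. By obedience, the first set has measure at most $\int(1+\alpha_2/0.032)^+d\mu_0$, which tends to $9/32$.

Let $Z'=\{a=\{1,3\}\}$. Obedience gives $\int_Z\alpha_4\,d\mu_0\ge0$ and $\int_{Z\cup Z'}\alpha_3\,d\mu_0\ge0$. Condition (IC) with $S=\{k_2\}$ implies that $Z'$ meets $A_2=[-0.22,0]$ in a null set. Since $\alpha_3+\alpha_4=-2x^2$ and $\alpha_3\le\mathbb 1\{x<0\}$,

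$$2\int_Zx^2d\mu_0\le\int_{Z'}\alpha_3\,d\mu_0\le\mu_0\big([-1,-0.22)\big)\to0.$$

The prior mass of $[-0.05,0.05]$ also vanishes, so $\mu_0(Z)\to0$ uniformly over such vote maps. By Theorem 2, $P^*\le9/32+o(1)$, which is eventually below the commitment odds.

### Multidimensional Policies

Let $X\subset\mathbb R^d$ be compact with $0$ in its interior. Keep an atomless, full-support prior, and let $\alpha_i(x)=2v_i\cdot x-\|x\|^2$. Call $D$ separated if, for each diet, the convex hull of the bliss points of its members with that diet excludes $0$. Theorem 1 then holds as stated, without Assumptions 1 and 2.

Only two steps of the proof need checking. First, suppose a convex combination of some bliss points is $0$. The same combination of the net payoffs is $-\|x\|^2$, so these voters all approve under a common belief only if it is $\delta_0$. Second, suppose the hull excludes $0$. Then some vector $u$ has $v_i\cdot u>0$ for all of these voters. A small ball around a small positive multiple of $u$ serves as $P_C$.

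### Publicizing Ads

Titova (2025) recommends making all ads public. This eliminates the gains from targeting if every voter actually sees every ad. Broad exposure alone is not enough. In the six-group example, suppose there are six outlets and each group misses a different one. Every ad then reaches five sixths of the electorate. The diets are not nested, so the challenger still has an equilibrium in which he wins with probability one.

That equilibrium uses the elaborate messages of Theorem 2. Winning with positive probability requires only the simpler strategy of Theorem 1, which has at most one vague message per outlet.

## Appendix

**Lemma A.1.** *Let $(E_i)_{i\in N}$ be Borel sets with $E_i\subseteq E_j$ whenever $K_j\subseteq K_i$. Put $G=\{i:\int_{E_i}\alpha_i\,d\mu_0\ge0\}$ and $J(x)=\{i:x\in E_i\}$. Then the vote map*

$$a(x)=\big(G\cap J(x)\big)\cup\big(F(x)\setminus J(x)\big)$$

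*is obedient. If $D\subseteq G$ is the unique minimal decisive coalition, then $a$ also satisfies (IC) and wins on $\bigcap_{i\in D}E_i$.*

**Proof.** On $E_i$ we have $N_i\subseteq J(x)$, so $a(x)\cap N_i$ equals the constant $G\cap N_i$. Hence a set $Z=\{a\cap N_i=T\}$ either contains $E_i$ or is disjoint from it. On $Z\setminus E_i$, the function $\alpha_i$ is nonnegative if $i\in T$ and negative otherwise. If $Z$ meets $E_i$, then $\int_{E_i}\alpha_i\,d\mu_0$ is likewise nonnegative if $i\in T$ and negative otherwise. This proves obedience.

If $D\subseteq G$, then $F(x)\cap D\subseteq a(x)$, and so $a^S(x)\cap D\subseteq a(x)$ for all $S$. When winning means containing $D$, this gives (IC). Finally, $a(x)\supseteq D$ on $\bigcap_{i\in D}E_i$. ∎

**Lemma A.2.** *Let $\mu$ be a finite atomless measure with full support on $X$. For a Borel function $p:X\to[0,1]$, define $I(p)=[b_-,b_+]\ni0$ by*

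$$\int_0^{b_+}x\,d\mu=\int_0^1xp\,d\mu,\qquad\int_{b_-}^0x\,d\mu=\int_{-1}^0xp\,d\mu.$$

*If $p\le p'$ almost everywhere, then $I(p)\subseteq I(p')$. Moreover, $\int_{I(p)}\phi\,d\mu\ge\int p\phi\,d\mu$ for every continuous concave $\phi$ with $\phi(0)\ge0$.*

**Proof.** By symmetry, consider the right half. The function $b\mapsto\int_0^bx\,d\mu$ is continuous and strictly increasing. This gives the existence, uniqueness, and monotonicity of $b=b_+$.

If $b=0$, then $p=0$ almost everywhere on $(0,1]$. Otherwise, since $\phi(x)/x$ is nonincreasing on $(0,1]$,

$$\big(\mathbb 1\{x\le b\}-p(x)\big)\big(\phi(x)-x\phi(b)/b\big)\ge0\qquad\text{on }(0,1].$$

Integrate this inequality. The terms involving $x\phi(b)/b$ cancel by the definition of $b$. ∎

### Proof of Proposition 1

Here $N_i=\{i\}$ for all $i$. Given a Borel assignment $D(\cdot):W\to\mathcal D_0$, let

$$y_i=\int_{\{x\in W:\,i\in D(x)\}}\alpha_i^-\,d\mu_0.$$

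Call $W$ *affordable* if some assignment has $y\le\beta$.

**Step 1: $W$ is implementable exactly when it is affordable and contains $W_0$.** Suppose $W$ is implementable, and take $a$ from Theorem 2. Condition (IC) with $S=K$ gives $W\supseteq W_0$. By obedience, status quo voters approve only on a null set, and $\int_{\{i\in a\}}\alpha_i^-d\mu_0\le\beta_i$. So $D(x)=a(x)$ is a suitable assignment.

Conversely, given a suitable assignment on $W\supseteq W_0$, let $a(x)=F(x)\cup D(x)$ on $W$ and $a(x)=F(x)$ elsewhere. The winning set is $W$. We have $\int_{\{i\in a\}}\alpha_i\,d\mu_0=\beta_i-y_i\ge0$, and $\alpha_i<0$ wherever $i\notin a(x)$. Thus $a$ is obedient. Since $F\subseteq a$, we have $a^S\subseteq a$, which gives (IC). Theorem 2 applies.

**Step 2: part 1.** Fix $W$. By purification, the cost vectors $y$ form a compact convex set, over which the minimum of $\lambda\cdot y$ is $\int_Wc_\lambda\,d\mu_0$. By the separating hyperplane theorem, this set misses $\{y:y\le\beta\}$ exactly when that minimum exceeds $\lambda\cdot\beta$ for some $\lambda\ge0$.

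**Step 3: part 2.** Adding $W_0$ to a set costs nothing, because we can assign $D(x)=F(x)$ on $W_0\setminus\{0\}$. So $P^*$ is the supremum of $\mu_0(W)$ over affordable sets.

As $W$ and the assignment vary, the pairs $(\mu_0(W),y)$ form a compact convex set. Hence the supremum is attained. Every left or right voter has $\beta_i>0$, so $W=\varnothing$ satisfies the constraints strictly. Lagrange duality therefore applies, with the dual minimum attained. Maximizing the Lagrangian pointwise gives the stated formula.

For an optimal $W$ and a minimizer $\lambda$,

$$P^*=\mu_0(W)\le\lambda\cdot\beta+\int_W(1-c_\lambda)\,d\mu_0\le\lambda\cdot\beta+\int(1-c_\lambda)^+d\mu_0=P^*.$$

Thus $\{c_\lambda<1\}\subseteq W\subseteq\{c_\lambda\le1\}$ up to null sets.

Each $\alpha_i^-$ is continuous and vanishes at $0$. As $x$ moves away from $0$ on either side, it is nondecreasing, and strictly increasing once positive. Nonnegative combinations and finite minima preserve these properties. Hence $\{c_\lambda\le1\}$ is an interval, and $\{c_\lambda=1\}$ has at most two points. ∎

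### Proof of Proposition 2

The feasible endpoints form a nonempty compact set and the objective is continuous, so the maximum exists.

Given feasible intervals, let $E_j=\bigcup\{I_i:i\in D,\ K_j\subseteq K_i\}$ for each $j\in N$. These sets are nested as Lemma A.1 requires, and $E_j=I_j$ for $j\in D$. That lemma and Theorem 2 give an equilibrium with odds at least $\mu_0(\bigcap_{i\in D}I_i)$.

Conversely, fix any strategy, with or without commitment. Let $p(x)$ be the probability that all of $D$ approves, given $x$. For $i\in D$, let $p_i(x)$ be the probability that all of $D\cap N_i$ approves. Voter $i$ knows whether this last event occurs, and she approves when it does. So $\int p_i\alpha_i\,d\mu_0\ge0$. Also $p\le p_i\le p_j$ whenever $K_j\subseteq K_i$.

Apply Lemma A.2 with $\mu=\mu_0$. Taking $\phi=\alpha_i$ shows that the intervals $I(p_i)$ are feasible. They all contain $I(p)$, and taking $\phi=1$ gives $\mu_0(I(p))\ge\int p\,d\mu_0$. ∎

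### Proof of Theorem 3

By the proof of Theorem 1, a coalition that is not separated approves with probability zero. Fix a separated $D\in\mathcal D$, and write $\Omega=\Omega(D)$ and $\omega=\omega(D)$.

Consider a nondegenerate interval $I$ that extends from $0$ a distance $u$ on voter $i$'s side and a distance $w$ on the other side. Direct integration gives

$$\int_I\alpha_i\,dx\ge0\iff3|v_i|(u-w)\ge u^2-uw+w^2.\tag{1}$$

**Step 1: upper bounds.** Fix a strategy under which all of $D$ approves with probability $\pi>0$. Take an alternating chain $i_1,\dots,i_h$ in $D$ of weight $\Omega$. Let $p_t(x)$ be the probability that $i_1,\dots,i_t$ all approve, given $x$. Voter $i_t$ knows whether this event occurs, so $\int p_t\alpha_{i_t}f\,dx\ge0$.

Apply Lemma A.2, with Lebesgue measure, to the functions $p_tf/\overline f$. We obtain a decreasing sequence of intervals, the last of length at least $\pi/\overline f$. The $t$-th interval satisfies (1) for voter $i_t$, with distances $u_t$ and $w_t$.

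Inequality (1) gives $u_t>w_t$. Nesting and alternation give $w_t\ge u_{t+1}>0$ for $t<h$. Since $u^2-uw+w^2\ge uw$, it follows from (1) that

$$\frac3{u_{t+1}}\ge\frac3{w_t}\ge\frac3{u_t}+\frac1{|v_{i_t}|}\qquad(t<h).$$

Write $u=u_h$ and $w=w_h$. Summing gives $\sum_{t<h}1/|v_{i_t}|\le3/u$.

Next, $3(u^2-uw+w^2)-u(u+w)=2(u-w)^2+w^2\ge0$. Together with (1), this gives $\frac1{3|v_{i_h}|}\le\frac{3(u-w)}{u(u+w)}$. Therefore

$$\Omega-\tfrac23\omega\le\sum_{t<h}\frac1{|v_{i_t}|}+\frac1{3|v_{i_h}|}\le\frac3u+\frac{3(u-w)}{u(u+w)}=\frac6{u+w}\le\frac{6\overline f}{\pi}.$$

This is the upper bound in part 2. Since $\omega\le\Omega$, it also gives $\pi\le18\overline f/\Omega$. Summing over the minimal decisive coalitions gives the upper bound in part 1.

**Step 2: nested intervals.** The function $y\mapsto y+\omega^2/(2y)$ is strictly increasing on $[\omega,\infty)$. For $t\ge0$, let $y(t)\ge\omega$ solve

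$$y+\frac{\omega^2}{2y}=\frac{3\omega}2+\frac t3,$$

and put $z(t)=1/y(t)$. Then $z$ is decreasing and at most $1$, and

$$\rho:=z(\Omega)\ge\frac3{\Omega+\frac92\omega}.\tag{2}$$

For every $i\in D$ and $t\ge0$, the distances $u=z(t)$ and $w=z(t+1/|v_i|)$ satisfy (1). To see this, put $d=1/w-1/u$ and $q=\omega^2uw/2\le1/2$. Subtracting the two defining equations gives $d(1-q)=1/(3|v_i|)$. Hence $d\le2\omega/3$, and so $d^2uw\le q$. It follows that

$$3|v_i|d=\frac1{1-q}\ge1+q\ge1+d^2uw.$$

Multiplying by $uw$ yields (1).

For each $i\in N$, let $\Omega_i^L$ be the largest weight of an alternating chain in $D$ that ends with a left voter in $N_i$, or $0$ if there is none. Define $\Omega_i^R$ in the same way for right voters, and set

$$I_i=\big[-z(\Omega_i^R),\,z(\Omega_i^L)\big].$$

Then $I_i\supseteq[-\rho,\rho]$, and $I_i\subseteq I_j$ whenever $K_j\subseteq K_i$.

If $i\in D$ is a right voter, appending her to a chain shows that $\Omega_i^R\ge\Omega_i^L+1/v_i$. So $I_i$ is obtained from an interval satisfying (1) by deleting only points where $\alpha_i<0$. Left voters are symmetric. Thus

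$$\int_{I_i}\alpha_i\,dx\ge0\qquad\text{for all }i\in D.\tag{3}$$

**Step 3: lower bound in part 2.** Let $\eta=\rho/\sqrt2$. Cut $X$ at $0$, $\pm\eta$, $\pm\rho$ and the endpoints of all the $I_i$. On each piece, purify the weights $\underline f/f$ and $1-\underline f/f$ with respect to $1$, $x$ and $x^2$. This yields a Borel set $Y$ such that, for every union $Z$ of pieces,

$$\int_{Z\cap Y}x^n\,d\mu_0=\underline f\int_Zx^n\,dx\qquad(n=0,1,2).\tag{4}$$

Suppose $D$ is the unique minimal decisive coalition. Apply Lemma A.1 to $E_i=I_i\cap Y$. By (3) and (4), $D\subseteq G$. Theorem 2 then gives an equilibrium that wins on $[-\rho,\rho]\cap Y$. This set has measure $2\underline f\rho$, and (2) gives the claimed bound.

**Step 4: lower bound in part 1.** Now let the voting rule be arbitrary. Define

$$H^+=(-\eta,0]\cup(\eta,\rho],\qquad H^-=-H^+,\qquad E_i^\pm=(I_i\setminus H^\pm)\cap Y.$$

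Because $\rho^2=2\eta^2$, we have $\int_{H^\pm}x\,dx=0$. By (4),

$$\int_{E_i^\pm}\alpha_i\,d\mu_0=\underline f\Big(\int_{I_i}\alpha_i\,dx+\int_{H^+}x^2dx\Big).$$

So the set $G$ of voters for whom this integral is nonnegative is the same for both signs. By (3), it contains $D$.

Call $J\subseteq N$ a *lower set* if $N_i\subseteq J$ for every $i\in J$, and let

$$\Gamma(J,x)=(G\cap J)\cup\big(F(x)\setminus J\big).$$

Each $A_i$ is an interval containing $0$. Hence $\Gamma(J,x)$ weakly shrinks as $x$ moves away from $0$ on either side.

Choose a lower set $J^*$ that is minimal subject to the condition that $\Gamma(J^*,\eta)$ or $\Gamma(J^*,-\eta)$ is decisive. One exists because $\Gamma(N,\eta)=G\in\mathcal D$. Suppose that $\Gamma(J^*,\eta)$ is decisive. The other case is the mirror image, using $E_i^-$.

Apply Lemma A.1 with $E_i=E_i^+$ for $i\in J^*$ and $E_i=\varnothing$ otherwise. These sets are nested as required because $J^*$ is a lower set. The resulting obedient vote map is $a(x)=\Gamma(J(x),x)$, where $J(x)\subseteq J^*$ is a lower set. On $(0,\eta]\cap Y$ we have $J(x)=J^*$, so $a(x)\supseteq\Gamma(J^*,\eta)$ and the challenger wins.

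It remains to verify (IC). Take a losing $x$ and any $S\subseteq K$. Then $a^S(x)=\Gamma(J',x)$, where $J'=\{i\in J(x):K_i\cap S=\varnothing\}$ is a lower set. If $J'=J(x)$, the disclosure changes nothing.

Otherwise $J'\subsetneq J^*$ and $J(x)\ne\varnothing$, so $x\in Y\setminus H^+$. Since $x$ loses, it is not in $(0,\eta]$, and therefore $|x|\ge\eta$. Thus $a^S(x)$ is contained in $\Gamma(J',\eta)$ or in $\Gamma(J',-\eta)$. Neither is decisive, by the minimality of $J^*$. This proves (IC).

By Theorem 2, (2), (4) and $\omega\le\Omega$,

$$P^*\ge\underline f\,\eta\ge\frac{3\underline f}{\sqrt2\cdot\frac{11}2\,\Omega}\ge\frac{\underline f}{3\Omega}.\qquad∎$$
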